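\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{conj}[thm]{Conjecture}
\newtheorem{ex}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{{\bf R}}
\newcommand{\A}{{\cal A}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rev}{rev}

\begin{document}

\title{Tropical Rank and the Complexity of Parametric Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many hidden sequences can the Viterbi algorithm return for one
observation of length $n$ as $d$ parameters vary? When the features
are counts, Pachter and Sturmfels bounded this number using lattice
polytopes. For real features, the known exponents grow with the number
$k$ of hidden states. We prove that the worst case is $n^{d+o(1)}$ for
every fixed $k\ge2$. For one parameter it lies between
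$n\log^{k-1}n$ and $n\log^{7k}n$, up to constant factors. The upper
bounds rest on an exchange inequality for tropical rank. Among
minor-closed classes of graphs, the exponent is independent of the
number of states precisely for the classes of bounded pathwidth.
\end{abstract}

\section{Real Features, Tropical Rank, and Inference}

This paper determines the growth exponent of parametric inference for
hidden Markov models with arbitrary real features. Our findings can be
stated as three theses:

\textbf{(a) Tropical rank governs the Viterbi algorithm.}

\textbf{(b) On a chain, the exponent of parametric inference is the
number of parameters.}

\textbf{(c) On a tree, the exponent also depends on the number of states.}

A \emph{chain} with $n$ steps and $k$ states is a directed graph with
layers $0,1,\ldots,n$ of $k$ vertices each. The edge from state $a$ in
layer $t-1$ to state $b$ in layer $t$ has a weight $w_t(a,b)$. This is
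an affine function of $\theta\in\R^d$ with real coefficients, or else
$+\infty$. The Viterbi algorithm evaluates the concave function
\[
 g(\theta)\;=\;\min_{a_0,\ldots,a_n}\ \sum_{t=1}^n w_t(a_{t-1},a_t)(\theta),
\]
which we assume to be finite. An \emph{explanation} is an affine
function that agrees with $g$ on a nonempty open set. Thus we identify
hidden sequences that have the same weight for all $\theta$. Once the
observation is fixed, a hidden Markov model (HMM) with emissions in an
exponential family is a chain in its natural parameters. So is a
linear-chain conditional random field.

Let $N_{k,d}(n)$ be the largest possible number of explanations. We
consider three problems:
\begin{enumerate}
\item[1.] How fast does $N_{k,d}(n)$ grow with $n$?
\item[2.] What does it cost to compute $g$ along an entire line in
parameter space?
\item[3.] Which other graphical models behave like chains?
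\end{enumerate}

Pachter and Sturmfels \cite{PS1} identified explanations with vertices
of a Newton polytope. For a discrete model with $D$ logarithmic
parameters and $O(n)$ edges they proved the bound
$O(n^{D(D-1)/(D+1)})\le O(n^{D-1})$. Scaling does not affect the
optimum, so their $D$ corresponds to our $d+1$. The exponent depends
only on the number of parameters, and this is their reason for calling
parametric inference efficient. The proof needs a lattice polytope in
a small box. It gives nothing for Gaussian observations or for
real-valued features.

With real coefficients, Problem 1 is the parametric shortest path
problem in graphs of width $k$. Gusfield's halving argument \cite{Gus}
gives $N_{k,1}(n)=O(n^{1+\log_2k})$. Gajjar and Radhakrishnan
\cite[Theorem 6]{GR} showed that the combinatorial property used in
that argument cannot give a bound below $n^{\log_2k}$. The polynomial
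bounds for bounded treewidth \cite{Epp,FS} also have exponents that
grow with the width. If the width may grow with $n$, then the number
of explanations can be superpolynomial \cite{Car,MS}. For several
parameters, Chillara, Gajjar and Raja obtained the bound
$|V|^{O(d\log|V|)}$ for graphs with vertex set $V$; see
\cite[\S2]{MW} for this and other recent work. Near-linear bounds for
one parameter are known for thin directed grids
\cite[Appendix C]{GR}, where a path never returns to a state that it
has left.

Our main result is that the exponent does not depend on $k$.
For all fixed $k\ge2$ and $d\ge1$,
\begin{equation}\label{main}
 c\,(n\log^{k-1}n)^d\;\le\;N_{k,d}(n)\;\le\;n^d\,2^{C\sqrt{\log n}},
 \qquad\quad N_{k,1}(n)\;\le\;C\,n\log^{7k}n .
\end{equation}
Here and below, constants depend only on $k$ and $d$. As a
consequence, Problem 2 can be solved at the cost of a polylogarithmic
number of runs of the Viterbi algorithm.

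Section 2 establishes thesis (a), and Section 3 develops a method for
counting convex regions. These are combined in Section 4. Section 5
treats one parameter and contains the lower bound. Section 6 answers
Problem 3.

\section{Tropical Rank in Hidden Markov Models}

An \emph{interval} $J=[s,t]$ consists of the $|J|=t-s\ge1$ steps between
layers $s$ and $t$. A path \emph{across} $J$ joins these two layers.
A \emph{geodesic} is a path of least weight between its endpoints.
We begin by removing ties.

\begin{prop}\label{generic}
There are a chain with $n$ steps, $k$ states and finite weights, and a
set $X\subset\R^d$ of $N_{k,d}(n)$ points, with the following
properties. At each point of $X$, all geodesics and the optimal path
across $[0,n]$ are unique. Distinct points of $X$ have distinct
optimal paths.
\end{prop}

\begin{proof}
Take an extremal chain and one interior point of each maximal domain
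of linearity of $g$. No path is optimal at two of these points.
Replace $+\infty$ by a large constant, and make a small generic
perturbation of the constant terms of the weights.
\end{proof}

In all upper bounds we use this chain and this set $X$. For the rest
of this section we fix a point $\theta\in X$.

A \emph{system} across $J$ is a set of paths across $J$ with distinct
starting points and distinct ending points. It is \emph{rigid} if its
total weight is less than that of every other system with the same set
of starting points and the same set of ending points. The paths of a
rigid system are geodesics. They are vertex-disjoint, since otherwise
we could exchange two tails. The restriction of a rigid system to a
subinterval is rigid, since a competitor could be spliced in.

We define $\rank(J)$ to be the largest size of a rigid system across
$J$. This is the \emph{tropical rank}, in the sense of Develin, Santos
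and Sturmfels \cite{DSS}, of the $(\min,+)$ product of the matrices
$w_t$ along $J$. The \emph{order} $\ord(\gamma)$ of a geodesic $\gamma$
across $J$ is the largest size of a rigid system containing it. We
have $1\le\ord(\gamma)\le\rank(J)\le k$. Neither rank nor order
decreases on passing to a subinterval.

\begin{ex} \rm
Consider a symmetric binary HMM with Gaussian emissions of equal
variance and observations $\sigma_t\in\R$. Up to terms common to all
paths, its weights are
\[
 w_t(a,b)\;=\;\lambda\,|a-b|+b\,(\alpha+\beta\sigma_t),\qquad a,b\in\{0,1\}.
\]
Let $\lambda>0$. An interval has rank two exactly when the two constant
paths form a rigid system. This means that every sum of the numbers
$\alpha+\beta\sigma_t$ over consecutive interior layers is less than
$2\lambda$ in absolute value. So the rank drops as soon as the interval
contains decisive evidence for one of the states. \qed
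\end{ex}

The following inequality is the source of our upper bounds.

\begin{thm}[{\bf Exchange inequality}]\label{exchange}
Let $\Gamma$ be a rigid system and $\gamma$ a geodesic across $J$.
Suppose that $\gamma$ uses an edge that is not in $\Gamma$. If $J'$ and
$J''$ are subintervals of $J$ lying before and after this edge,
respectively, then
\[
 \ord(\gamma|_{J'})+\ord(\gamma|_{J''})\;\ge\;\ord(\gamma)+|\Gamma|+1 .
\]
\end{thm}

\begin{proof}
A \emph{potential} is a function $\pi$ on the vertices of $J$ with
$\pi(y)-\pi(x)\le w(xy)$ for all edges $xy$. An edge is \emph{tight} if
equality holds. By the integrality of flow polytopes, a rigid system
is the unique minimum-cost flow with its supplies and demands. A
linear program with a finite optimum has a strictly complementary pair
of optimal solutions \cite{GT}. Hence every rigid system is the exact
set of tight edges of some potential.

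Choose a rigid system $\Sigma\ni\gamma$ of size $\ord(\gamma)$. Let
$\pi$ and $\pi'$ be such potentials for $\Gamma$ and $\Sigma$, and put
$\delta=\pi-\pi'$. Then $\delta$ weakly increases along the paths of
$\Gamma$ and weakly decreases along those of $\Sigma$. It strictly
decreases along the given edge $uv$ of $\gamma$, which joins layers
$t-1$ and $t$, say. After adding a constant to $\pi$ we may assume that
$\delta(u)>0>\delta(v)$ and that $\delta$ vanishes nowhere.

On the part of $J$ up to layer $t-1$, let $\Lambda'$ consist of the
paths of $\Sigma$ with $\delta>0$ in layer $t-1$ and the paths of
$\Gamma$ with $\delta<0$ in layer $t-1$. By monotonicity, $\delta$ has
constant sign along each of them. So they are disjoint, and their
edges are tight for the potential $\min(\pi,\pi')$. A tight edge of
this potential that leaves a vertex $x$ must lie in $\Sigma$ if
$\delta(x)>0$, and in $\Gamma$ if $\delta(x)<0$. Thus at most one tight
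edge leaves each vertex. Any other system with the endpoints of
$\Lambda'$ therefore uses an edge that is not tight, and is heavier.
So $\Lambda'$ is rigid.

On the part of $J$ from layer $t$ onwards, let $\Lambda''$ consist of
the paths of $\Sigma$ with $\delta<0$ in layer $t$ and the paths of
$\Gamma$ with $\delta>0$ in layer $t$. The same argument, with
$\max(\pi,\pi')$ and entering edges, shows that $\Lambda''$ is rigid.

By monotonicity, every path of $\Sigma$ and every path of $\Gamma$
contributes to $\Lambda'$ or to $\Lambda''$. The path $\gamma$
contributes to both. Hence
$|\Lambda'|+|\Lambda''|\ge|\Sigma|+|\Gamma|+1$. Now restrict to $J'$
and $J''$.
\end{proof}

We use this to show that, where the rank is constant, geodesics are
determined locally except in a bounded number of places. Suppose that
$n=m^h$ with $m\ge2$ and $h\ge1$. Dividing $[0,n]$ repeatedly into $m$
equal parts gives a tree of intervals, called \emph{nodes}. The leaves
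are single steps and have height $0$. The children of $I$ are denoted
$I_1,\ldots,I_m$.

Fix $\rho\in\{1,\ldots,k\}$. An interval is \emph{low} if its rank is at
most $\rho$, and \emph{high} otherwise. A node is \emph{visible} if it
has no low child. A low visible node is a \emph{neck}, so the necks are
the minimal low nodes. The maximal visible subnodes of a node $I$ are
its \emph{tiles}. They partition $I$, and they include all the necks
in $I$. A \emph{short} interval of $I$ is a union of consecutive tiles
that contains at most three necks.

Let $L_1,\ldots,L_p$ be the necks in a low node $I$, from left to
right. Cutting at the right ends of $L_1,\ldots,L_{p-1}$ divides $I$
into low intervals $B_1,\ldots,B_p$. We call $B_1$ and $B_p$ the
\emph{margins} of $I$, and $B_2,\ldots,B_{p-1}$ its \emph{blocks}. A
high node has no blocks. The union of the blocks is denoted $I^\circ$;
it may be empty. The \emph{window} of a block $B_i$ is the smallest
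interval containing $L_{i-1}$ and $L_{i+1}$. Margins, blocks and
windows are short.

A block of a child of $I$ is a block of $I$, with the same window. The
other blocks of $I$ are called \emph{new}. Each of them contains the
first or last neck of a child. Thus $I^\circ$ is made up of the
intervals $I_j^\circ$ and at most $2m$ new blocks.

\begin{prop}\label{short}
A short interval consists of at most $5mh$ tiles. All rigid systems of
size $\rho$ across the window of a block have the same restriction to
that block.
\end{prop}

\begin{proof}
Let $U$ be a short interval of $I$. We may assume that $I$ is not a
tile. The parent of a tile in $U$ is not visible, so it contains a
neck. If this parent lies in $U$, it contains one of the necks of $U$.
If not, it contains the first or last step of $U$. So there are at
most five such parents of each height.

Suppose that two rigid systems of size $\rho$ across the window of
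$B_i$ differ on $B_i$. Theorem \ref{exchange}, with $J'=L_{i-1}$ and
$J''=L_{i+1}$, gives $2\rho\ge2\rho+1$, a contradiction.
\end{proof}

The paths in this common restriction are the \emph{tracks} of the
block. If the window has rank less than $\rho$, there are no tracks.
Tracks are disjoint, so each is determined by either of its endpoints.
A path \emph{strays} in a block if its restriction to that block is not
a track. For $\rho=1$, the windows play the role of the barriers in
the theory of the Viterbi process \cite{LK}.

\begin{cor}\label{strays}
Let $I$ be a node of rank $\rho$, and let $\gamma$ be a geodesic across
$I$ that strays in $e$ blocks. Then the restriction of $\gamma$ to any
block or margin has order at least $\ord(\gamma)+\lfloor e/2\rfloor$.
In particular, $e<2k$.
\end{cor}

\begin{proof}
Let $\Gamma$ be a rigid system of size $\rho$ across $I$. On every block
it restricts to the tracks. Fix $B_q$. We shrink an interval
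$J=B_i\cup\cdots\cup B_j$ containing $B_q$, starting from $J=I$.

Suppose that $\gamma$ strays in some $B_s$ with $q<s<j$, and take $s$
largest. Apply Theorem \ref{exchange} on $J$, with
$J'=B_i\cup\cdots\cup B_{s-1}$ and $J''=B_{s+1}$. Since $J''$ is low, we
get $\ord(\gamma|_{J'})>\ord(\gamma|_J)$. Replace $J$ by $J'$. There is
a symmetric move on the left of $B_q$. Initially $\gamma$ strays in at
least $e-1$ blocks $B_s$ with $i<s<j$ and $s\ne q$, and each move lowers
this number by at most two. So we can make $\lfloor e/2\rfloor$ moves.
\end{proof}

\section{Joins and Selections in Convex Geometry}

The necks, blocks and tracks all move with $\theta$. To count their
positions we need substitutes for the Minkowski sum and the convex
hull, the two operations of polytope propagation \cite{PS2}. The
substitutes must apply to partitions that are not normal fans.

A \emph{labeling} is a function $\phi$ on a subset of $X$ whose fibers
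have pairwise disjoint convex hulls. We write $|\phi|$ for the number
of its values, and we identify labelings with the same fibers. Any
restriction of a labeling is a labeling. If we subdivide each fiber of
a labeling by a further labeling, which may depend on the fiber, then
we again obtain a labeling.

The basic example is the \emph{table} of an interval $J$. It records
the $k^2$ geodesics across $J$, together with the outcomes $<$, $=$ or
$>$ of all comparisons between the total weights of two sets of these
geodesics. Its fibers are cut out by linear equations and
inequalities, so it is a labeling. The table determines the rigid
systems across $J$, and hence the rank.

The \emph{join} of labelings $\phi_1,\ldots,\phi_q$ is the labeling
$(\phi_1,\ldots,\phi_q)$ on the intersection of their domains. A
labeling $\psi$ is a \emph{selection} from $\phi_1,\ldots,\phi_q$ if
its domain is a union $X_1\cup\cdots\cup X_q$ such that, on $X_i$, the
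labeling $\phi_i$ is defined and $\psi$ is a function of $\phi_i$.
Repetitions among the $\phi_i$ are allowed.

For a class $\A$ of labelings, let $\A[q]\supseteq\A$ be the class of
all joins of, and selections from, at most $q$ members of $\A$. Put
\[
 \|\A\|\;=\;\max\bigl\{\,|(\phi_1,\ldots,\phi_d)|^{1/d}\;:\;
 \phi_1,\ldots,\phi_d\in\A\,\bigr\}.
\]

\begin{thm}\label{norm}
For every class $\A$ we have $\,\|\A[q]\|\le(d+1)\,q\,\|\A\|$.
\end{thm}

The proof uses the following inequality. For Minkowski sums of
polytopes it goes back to Weibel \cite{Wei}. We derive it by the usual
argument for the existence of a basis in linear programming.

\begin{prop}\label{helly}
If $q\ge d$, then
$\;|(\phi_1,\ldots,\phi_q)|\le\sum_{|Q|=d}|(\phi_i)_{i\in Q}|$,
where $Q$ runs over subsets of $\{1,\ldots,q\}$.
\end{prop}

\begin{proof}
A value of the join specifies one fiber of each $\phi_i$. Let $C_i$ be
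its convex hull, and let $x$ be the lexicographically least point of
$C_1\cap\cdots\cap C_q$. Apply Helly's theorem to the $C_i$ and the
convex set of points that precede $x$. It shows that $x$ is the least
point of $\bigcap_{i\in Q}C_i$ for some $Q$ of size $d$. The set $Q$ and
the values of the $\phi_i$ for $i\in Q$ determine $x$. In turn, $x$
determines every $C_i$, because the hulls of the fibers of $\phi_i$
are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{norm}]
A join of $d$ members of $\A[q]$ is a join of at most $d$ selections
and at most $dq$ members of $\A$. Apply Proposition \ref{helly} to this
list. At most $\binom dj(dq)^{d-j}$ of the sets $Q$ contain exactly $j$
selections. The domain of the corresponding join is covered by $q^j$
sets, on each of which it is a function of a join of $d$ members of
$\A$. So the total is at most
\[
 \sum_{j=0}^d\binom dj(dq)^{d-j}q^j\,\|\A\|^d
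 \;=\;\bigl((d+1)\,q\,\|\A\|\bigr)^d. \qedhere
\]
\end{proof}

As a first application we get a crude polynomial bound. It is
Gusfield's halving argument in $d$ dimensions.

\begin{cor}\label{crude}
Let $U$ be a union of $\ell$ consecutive intervals, and suppose that
the geodesics across each of these intervals are constant on
$Y\subseteq X$. Then the table of $U$ takes at most $(2\ell)^{O(1)}$
values on $Y$.
\end{cor}

\begin{proof}
The geodesic with given endpoints across at most $2^{j+1}$ of the
intervals is a selection, according to its middle state, from $k$
joins of two geodesics across at most $2^j$ of them. By Theorem
\ref{norm}, each geodesic across $U$ takes at most
$(2k(d+1)^2)^{d\lceil\log_2\ell\rceil}$ values on $Y$. The table consists
of $k^2$ geodesics and $O(1)$ comparisons.
\end{proof}

\section{Newton Polytopes of Chains and their Complexity}

We now prove the upper bound in thesis (b).

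\begin{thm}\label{upper}
For fixed $k$ and $d$ we have
$\,N_{k,d}(n)\le n^d\,2^{O(\sqrt{\log n})}$.
\end{thm}

Suppose that the weights of a chain are linear forms in $D\ge2$
parameters. Its \emph{Newton polytope} is the convex hull in $\R^D$ of
the coefficient vectors of its paths. The open normal cone at each
vertex meets one of the hyperplanes $\theta_D=\pm1$. Hence Theorem
\ref{upper} has the following consequence.

\begin{cor}\label{newton}
The Newton polytope of a chain with $n$ steps, a fixed number of states
and $D$ arbitrary real features has at most $n^{D-1+o(1)}$ vertices.
\end{cor}

So the bound $O(n^{D-1})$ of \cite[Theorem 7]{PS1} survives the loss of
the lattice, up to a factor $n^{o(1)}$. The lower bound in
(\ref{main}) shows that this factor cannot be replaced by a constant.

The proof is by descending induction on the rank, in the spirit of
Simon's factorization forests \cite{Sim}. Each level of the tree of
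nodes costs a factor $O(m^d)$. Larger powers of $m$ are paid only when
the rank drops or when two stray blocks are separated, and this
happens a bounded number of times.

\begin{proof}[Proof of Theorem \ref{upper}]
Put $h=\lceil\sqrt{\log_2n}\,\rceil$ and $m=2^h$, so that $h\le m$ and
$n\le m^h\le n\,2^{2h}$. Appending steps of weight zero shows that
$N_{k,d}$ is nondecreasing. We may therefore replace $n$ by $m^h$. Let
$\A_0$ be the class of labelings with at most one value, and set
\[
 \A_{j+1}\;=\;\A_j[2][M][2],\qquad\hbox{where } M=k^2m+1 .
\]
Theorem \ref{norm} gives $\|\A_j\|\le(4(d+1)^3M)^j$.

We consider families of labelings in which each member is attached to
a node. A family is \emph{cheap} if there is a constant $C=C(k,d)$ such
that its members attached to nodes of height $j$ lie in $\A_{j+C}$.
Three rules produce cheap families.

\begin{enumerate}
\item[(R1)] A join of, or a selection from, $m^{O(1)}$ cheap labelings
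attached to $I$ or its subnodes is cheap. To see this, combine them $M$
at a time; for a selection $\psi$, the intermediate labelings are
restrictions of $\psi$. In particular, $\psi$ is cheap if its domain
lies in that of a cheap labeling $\phi$ and it takes $m^{O(1)}$ values
on each fiber of $\phi$.

\item[(R2)] Suppose that the members attached to $I$ lie in
${\cal B}[2][M][2]$, where ${\cal B}$ consists of the members attached
to the children of $I$ and of labelings attached to $I$ that are
already known to be cheap, with constant $C$. Then the family is cheap,
with constant $C+1$. This follows by induction on the height.

\item[(R3)] If $\phi(J)$ is cheap, then so is the join of the $\phi(J)$
over all nodes $J\subseteq I$. This is a special case of (R2).
\end{enumerate}

Let $T_\rho(I)$ be the table of $I$, restricted to the points where
$\rank(I)\ge\rho$. We claim that $T_\rho$ is cheap for every $\rho$.
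The domain of $T_{k+1}(I)$ is empty. So assume that $T_{\rho+1}$ is
cheap, and use the terminology of Section 2 for this $\rho$.

\smallskip
\emph{Step 1: the tiles.}
Let $\Phi(I)$ record the visible subnodes of $I$ and their tables. A
node is visible if and only if all its children are visible and high.
So $\Phi(I)$ is obtained by subdividing fibers, one height after
another, and it is a labeling on $X$.

Consider the points where $I$ is visible. There all proper subnodes
$J$ are high, so the join of their labelings $T_{\rho+1}(J)$ is defined.
It is cheap by (R3) and (R1). On each of its fibers the table of $I$
takes $m^{O(1)}$ values, by Corollary \ref{crude}. (The table of a leaf
takes $O(1)$ values.) Hence the restriction of $\Phi(I)$ to these
points is cheap. At all other points, $\Phi(I)$ is a function of the
join of $\Phi(I_1),\ldots,\Phi(I_m)$. By (R2), $\Phi$ is cheap.

\smallskip
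\emph{Step 2: the tracks.}
On a fiber of $\Phi(I)$, the table of any short interval takes
$m^{O(1)}$ values, by Proposition \ref{short} and Corollary
\ref{crude}. By Proposition \ref{helly}, the same is true for the join
of $4m$ such tables. So the labeling that records $\Phi(I)$ and the
tables of the new blocks and their windows is cheap. Let $S(I)$ be the
join of these labelings over all subnodes of $I$. It is cheap by (R3).
It determines all blocks of $I$, together with their tables and tracks.

\smallskip
\emph{Step 3: paths that rarely stray.}
For states $a,b$, let $\gamma$ be the geodesic across $I^\circ$ from $a$
to $b$. Let $F^e_{ab}(I)$ be the labeling $(S(I),\gamma)$, restricted
to the points where $I^\circ$ is nonempty and $\gamma$ strays in at most
$e$ blocks. We show by induction that $F^e$ is cheap for $e\le2k$. For
$e=0$ it is a function of $S(I)$. Let $e\ge1$.

For a child $I_j$ and states $a',b'$, consider the points of the domain
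where $I_j^\circ$ is nonempty, $\gamma$ crosses it from $a'$ to $b'$, and
$\gamma$ strays in no block outside it. We recover $\gamma$ from its
restriction to $I_j^\circ$ by following the tracks in both directions.
So at these points $F^e_{ab}(I)$ is a function of the join of $S(I)$
and $F^e_{a'b'}(I_j)$. This accounts for $k^2m$ subsets of the domain.

At the remaining points, $\gamma$ strays in at most $e-1$ blocks of each
$I_j^\circ$. List the children and the new blocks in which it strays,
numbering the new blocks from left to right. List also the states of
$\gamma$ at the ends of the corresponding intervals. There are
$m^{O(1)}$ possible lists. Given the list, $\gamma$ is a function of the
join of $S(I)$ and at most $e$ labelings $F^{e-1}_{a'b'}(I_j)$. By
(R1), the restriction of $F^e_{ab}(I)$ to the remaining points is cheap.

Thus $F^e_{ab}(I)$ is a selection from $k^2m$ joins of two labelings and
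from one further cheap labeling. Rule (R2) applies.

\smallskip
\emph{Step 4: all geodesics.}
Consider the points where $\rank(I)=\rho$. By Corollary \ref{strays},
each geodesic across $I$ strays in fewer than $2k$ blocks. We
distinguish $O(1)$ cases, according to whether $I^\circ$ is empty and
to the states of the $k^2$ geodesics at its ends. In each case, the
join of $\Phi(I)$ and the relevant labelings $F^{2k}_{ab}(I)$ is defined
and determines the geodesics on $I^\circ$. The margins are short, so
the table of $I$ takes $m^{O(1)}$ values on each fiber of this join.
The points where $\rank(I)>\rho$ are covered by $T_{\rho+1}(I)$. By
(R1), $T_\rho$ is cheap, and the claim follows.

\smallskip
The table of $[0,n]$ determines the optimal path. Therefore
\[
 |X|\;\le\;|T_1([0,n])|\;\le\;\|\A_{h+C}\|^d\;\le\;
 \bigl(4(d+1)^3M\bigr)^{d(h+C)}\;=\;2^{dh^2+O(h)}. \qedhere
\]
\end{proof}

\section{Parametric Inference along a Line}

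The case $d=1$ arises in sensitivity analysis and in exact line
search. Here the factor $n^{o(1)}$ lies between two powers of
$\log n$, both with exponents linear in the number of states.

\begin{thm}\label{line}
For every fixed $k\ge2$ there are constants $c,C>0$ such that
\[
 c\,n\log^{k-1}n\;\le\;N_{k,1}(n)\;\le\;C\,n\log^{7k}n
 \qquad\hbox{for all } n\ge2 .
\]
\end{thm}

The lower bound in (\ref{main}) follows. Take $d$ chains, each with
its own parameter, and connect them in series by steps of weight zero.
Their numbers of explanations multiply. The upper bound solves
Problem 2.

\begin{cor}[{\bf Balanced polytope propagation}]
For $d=1$, the function $g$ can be computed with $O(n\log^{7k+1}n)$
arithmetic operations and comparisons.
\end{cor}

\begin{proof}
Multiply the matrices $w_t$ in $(\min,+)$ arithmetic along a balanced
binary tree, storing each entry as a sorted list of linear pieces. By
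Theorem \ref{line}, the entries for an interval $I$ have
$O(|I|\log^{7k}n)$ pieces. Sums and minima of such lists take linear
time.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{line}]
Take $m=2$ and $n=2^h$, and run through $X\subset\R$ in increasing
order. The points at which a given path is a geodesic are consecutive,
and so are the points at which a given system is rigid. At any point
there are $k^2$ geodesics across a given interval. This implies:
\begin{enumerate}
\item[$(*)$] If ${\cal P}$ is a set of paths across an interval, then
the set of geodesics in ${\cal P}$ and the set of rigid systems
contained in ${\cal P}$ change $O(|{\cal P}|)$ times.
\end{enumerate}
Let ${\cal P}_{r,\rho}(I)$ be the set of paths across $I$ that are
geodesics of order at least $r$ at some point where $\rank(I)\ge\rho$.
Let $\nu(r,\rho)$ be the least number $\ge1$ with
$|{\cal P}_{r,\rho}(I)|\le\nu(r,\rho)|I|$ for all nodes $I$. We prove that
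\begin{equation}\label{nu}
 \nu(r,\rho)\;=\;O\bigl(h^{2(k-r)+5(k+1-\rho)}\bigr)
 \qquad\hbox{for } 1\le r\le\min(\rho,k),
\end{equation}
by descending induction on $\rho$. The case $\rho=k+1$ is trivial, and
the case $r=\rho=1$ gives the theorem. Fix $s\le\rho\le k$, and write
$\nu=\nu(s,\rho+1)$. The \emph{$s$-table} of an interval is the set of
its rigid systems of size at least $s$.

\smallskip
\emph{Step 1: the tiles.}
Put ${\cal P}(J)={\cal P}_{s,\rho+1}(J)$, except that for a leaf $J$ we
let ${\cal P}(J)$ consist of all $k^2$ edges. A node $J$ is high if and
only if ${\cal P}(J)$ contains a rigid system of size greater than
$\rho$. Let $K(I)$ record, for every node $J\subseteq I$, whether $J$
is high and which members of ${\cal P}(J)$ are geodesics. By $(*)$,
$K(I)$ changes $O(h\nu|I|)$ times.

\smallskip
\emph{Step 2: the tracks.}
Between two changes of $K(I)$ the tiles are fixed. Let $U$ be a short
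interval. Splitting each of its necks that is not a leaf into two
children, we write $U$ as a union of $O(h)$ nodes $J$ that are high or
are leaves. The current geodesics in the sets ${\cal P}(J)$ are the
edges of a fixed chain with $O(h)$ steps. A geodesic of order at least
$s$ across $U$ is a path in this chain, and it is the unique optimum
between its endpoints. By Theorem \ref{upper}, only $O(h^2)$ such paths
occur. By $(*)$, the $s$-table of $U$ changes $O(h^2)$ times between two
changes of $K(I)$.

An \emph{epoch} of $I$ is a maximal run of consecutive points on which
$K(I)$ and the $s$-tables of all blocks and windows of $I$ are
constant. The tracks are constant during an epoch, because $s\le\rho$.
Every epoch of $I$ lies in an epoch of each child. Every block of $I$
is new in some subnode, and a node has at most four new blocks. So the
number of epochs is
\[
 E(I)\;=\;\sum_{J\subseteq I}O(h^3\nu|J|)\;=\;O(h^4\nu|I|).
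\]

\emph{Step 3: paths that rarely stray.}
An \emph{$e$-pair} of $I$ consists of an epoch $\tau$ in which $I^\circ$
is nonempty and a path $\gamma$ across $I^\circ$, subject to three
conditions. The path is a geodesic at some point of $\tau$, it strays
in at most $e$ blocks, and its restriction to each block has order at
least $s$. The \emph{lifetime} of the pair is the set of points of
$\tau$ at which $\gamma$ is a geodesic. A lifetime consists of
consecutive points, and each point lies in at most $k^2$ lifetimes.
Let $P_e(I)$ be the number of $e$-pairs. Then $P_0(I)\le kE(I)$, and
$P_e(I)=0$ for a leaf. Let $1\le e<2k$.

Suppose first that $I_j^\circ$ is nonempty and that $\gamma$ strays in
no block outside it. Following the tracks, we recover $(\tau,\gamma)$
from an $e$-pair of $I_j$ and an epoch of $I$ that meets its lifetime.
Either the lifetime begins in the epoch, or the epoch begins in the
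lifetime. So there are at most $P_e(I_j)+k^2E(I)$ such pairs.

Every other $e$-pair restricts to an $(e-1)$-pair on each nonempty
$I_j^\circ$. Cut $X$ at the ends of the epochs of $I$ and of the
lifetimes of the $(e-1)$-pairs of its children. On each resulting
piece there are at most $k^2$ choices for $\gamma$ on each $I_j^\circ$
and on each new block. Hence
\[
 P_e(I)\;\le\;P_e(I_1)+P_e(I_2)+
 O\bigl(E(I)+P_{e-1}(I_1)+P_{e-1}(I_2)\bigr).
\]
Summing over the tree, we get $P_e(I)=O(h^{e+4}\nu|I|)$ by induction
on $e$.

\smallskip
\emph{Step 4: all geodesics.}
A path in ${\cal P}_{r,\rho}(I)\setminus{\cal P}_{r,\rho+1}(I)$ is a
geodesic of order at least $r$ at some point where $\rank(I)=\rho$.
Suppose that it strays in $e$ blocks there, and take
$s=r+\lfloor e/2\rfloor$. By Corollary \ref{strays} it has order at
least $s$ on every block and margin, and so $s\le\rho$. Thus it
consists of paths from the $s$-tables of the margins and, if $I^\circ$
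is nonempty, the path of an $e$-pair. Cut $X$ at the ends of the epochs
and of the lifetimes of the $e$-pairs, and at the changes of the
$s$-tables of the margins. Each piece contributes $O(1)$ paths, so
there are $O(h^{e+4}\,\nu(s,\rho+1)\,|I|)$ paths for this value of $e$.
Since $e\le2(s-r)+1$, the induction hypothesis gives (\ref{nu}).
\end{proof}

The lower bound comes from the Hammersley point set of discrepancy
theory. Let $q=2^\ell$ with $\ell\ge1$. For $0\le j<q$, let $\rev(j)$ be
obtained by reversing the $\ell$ binary digits of $j$. For integers
$0\le i,t\le q$ put
\[
 \Delta(i,t)\;=\;\#\{\,j<i\,:\,\rev(j)<t\,\}-it/q .
\]
The first assertion below is classical \cite{Gab}.

\begin{prop}\label{hammersley}
We have $\Delta(i,t)\ge0$, with equality whenever $q$ divides $it$.
\end{prop}

\begin{proof}
The sets $\{j<i\}$ and $\{\rev(j)<t\}$ are decreasing events in the cube
$\{0,1\}^\ell$, with probabilities $i/q$ and $t/q$. By Harris's
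inequality \cite{Har}, their intersection has probability at least
$it/q^2$. If $2^a$ divides $i$ and $2^{\ell-a}$ divides $t$, then the two
events depend on disjoint sets of digits and are independent.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{line}]
We write $x$ for the parameter. Let $\epsilon=1/(10q^2)$, and let
$U_t=(t-\frac14,t+\frac14)$ for $t=1,\ldots,q$. For $0\le j<q$ and
$x\in U_t$ define
\[
 f_j(x)\;=\;{\bf 1}_{\rev(j)<t}+z_j,\qquad\hbox{where }\,
 z_j=\epsilon(2j+1)-x/q .
\]
Extend $f_j$ to a continuous piecewise-linear function supported on
$[-1,q+2]$, with breakpoints only at $-1$, $0$, $\rev(j)+\frac14$,
$\rev(j)+\frac34$, $q+1$ and $q+2$. For $0\le i\le q$ put
$G_i=\sum_{j<i}f_j$. On $U_t$ we have
\[
 G_i(x)\;=\;\Delta(i,t)-i(x-t)/q+\epsilon i^2 .
\]
At the point $x=t+2\epsilon qi_0$ of $U_t$, where $0\le i_0\le q$, this
equals $\Delta(i,t)+\epsilon(i-i_0)^2-\epsilon i_0^2$. If $q$ divides
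$i_0t$, then $i_0$ is the unique minimizer, by Proposition
\ref{hammersley}. There are $\gcd(t,q)+1$ such indices $i_0$. Hence
$G=\min_iG_i$ has at least $\sum_t\gcd(t,q)\ge\ell q/2$ breakpoints in
the union of the $U_t$.

\smallskip
\emph{Two states.}
Put $y_j=R\,(\rev(j)+\frac12-x)$, where $R$ is large. For
$j=0,\ldots,q-1$ in turn, use three steps on the states $0,1$, with
weight matrices
\[
 \begin{pmatrix}0&y_j+1\\ y_j&0\end{pmatrix},\qquad
 \begin{pmatrix}0&y_j\\ y_j&0\end{pmatrix},\qquad
 \begin{pmatrix}z_j&z_j\\ \infty&0\end{pmatrix}.
\]
On $U_t$ we have $|y_j|>R/4$. So an optimal path keeps its state in both
of the first two steps if $y_j>0$, and changes it in both if $y_j<0$.
Over the three steps it pays $2\min(y_j,0)$, plus $f_j(x)$ if it entered
in state $0$. The third step allows it to pass from state $0$ to state
$1$, but not back. Thus $g-G$ is affine on each $U_t$. This chain has
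$3q$ steps and at least $\ell q/2$ breakpoints.

\smallskip
\emph{One more state.}
Take a chain with $k$ states, $n$ steps and breakpoints
$b_1,\ldots,b_N$. Up to an affine function, its optimum $g$ is
$-\sum_a\mu_a(x-b_a)_+$ with all $\mu_a>0$. Write
$f_j(x)=\sum_{v=1}^6c_{jv}(x-x_{jv})_+$. Since $f_j$ has compact support,
$\sum_vc_{jv}=\sum_vc_{jv}x_{jv}=0$. So for $\eta>0$,
\begin{equation}\label{convolution}
 -\sum_{v=1}^6c_{jv}\,g(x-\eta x_{jv})\;=\;
 \sum_{a=1}^N\eta\,\mu_a\,f_j\Bigl(\frac{x-b_a}{\eta}\Bigr).
\end{equation}
Choose $\eta$ so small that the intervals $b_a+\eta\,[-1,q+2]$ are
disjoint. Write the left side of (\ref{convolution}) as $A^0_j-A^1_j$,
where $A^0_j$ and $A^1_j$ are sums of positive multiples of translates
of $g$.

We build a chain with two lanes and $q$ sections. In section $j$, lane
$0$ costs $A^0_j$ and lane $1$ costs $A^1_j$. The six terms are realized
one after another. For each term, one lane runs a scaled and
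translated copy of the old chain, while the other lane waits in a
single state at no cost. So $k+1$ states suffice. Consecutive copies
are linked by a step of weight zero that allows all moves within a
lane. Between sections, this step also allows a move from lane $0$ to
lane $1$. The new chain has at most $6q(n+1)$ steps, and its optimum is
\[
 \sum_jA^1_j\;+\;\min_{0\le i\le q}\ \sum_{j<i}(A^0_j-A^1_j).
\]
On $b_a+\eta U_t$, the first term is affine and the second equals
$\eta\mu_aG((x-b_a)/\eta)$. Hence there are at least $N\ell q/2$
breakpoints.

By induction we obtain a chain with $k$ states, $O(q^{k-1})$ steps and
at least $(\ell q/2)^{k-1}$ breakpoints. Given a large $n$, take the
largest $q$ for which this chain has at most $n$ steps.
\end{proof}

We have not determined the exact power of the logarithm. We expect
that the construction is essentially optimal.

\begin{conj}
For every fixed $k\ge2$ we have $N_{k,1}(n)=n(\log n)^{k-1+o(1)}$.
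\end{conj}

\section{Graphical Models on Trees and Other Graphs}

We conclude with thesis (c). A \emph{model} on a graph with $n$ vertices
has a hidden variable with $k$ states at each vertex. The weight of an
assignment is a sum of terms, each depending on the states in one
clique. As before, each value of a term is affine in $\theta\in\R^d$ or
is $+\infty$, and the explanations are the affine pieces of the minimum.
Directed models are included by passing to the moral graph. The
lattice bound of \cite{PS1} treats chains and trees alike. With real
features they differ, and the dividing line is pathwidth.

\begin{thm}\label{classes}
For a minor-closed class of graphs the following are equivalent.
\begin{enumerate}
\item[(i)] The class has bounded pathwidth.
\item[(ii)] For all fixed $k$ and $d$, the models on its graphs have at
most $n^{d+o(1)}$ explanations.
\item[(iii)] There is an exponent $\alpha$, independent of $k$, such that
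for every fixed $k$ the one-parameter models on its graphs have
$O(n^\alpha)$ explanations.
\end{enumerate}
\end{thm}

The proof needs the following construction. Its use of slightly
shifted copies of a smaller instance is adapted from the lower bounds
for wide graphs in \cite{Car,MS}.

\begin{prop}\label{tree}
For all $b\ge2$ and $h\ge0$ there is a one-parameter model with $b^2$
states on the complete binary tree of height $h$ that has at least
$b^h$ explanations.
\end{prop}

\begin{proof}
A state is a pair $(s,s')$ of digits in $\{0,\ldots,b-1\}$, and we call
$s$ its \emph{input}. The edge weights force the left child of a vertex
in state $(s,s')$ to have input $s$, and the right child to have input
$s'$. Put $\lambda=1/(8b)$, and let $Z_h$ be the set of the $b^h$ numbers
$\sum_{i=1}^hs_i\lambda^i$, where the $s_i$ are digits.

We claim that, for any \emph{shifts} $y_0,\ldots,y_{b-1}$ of absolute
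value at most $\lambda^h/4$, there are vertex weights, affine in $x$,
with the following property. If $z\in Z_h$ and $|x-z|\le\lambda^h/4$, then
the least weight of an assignment with input $s$ at the root is
$z^2-2z(x+y_s)$. The proposition is the case where all shifts vanish.

For $h=0$ take the weight zero. For $h\ge1$, give the root in state
$(s,s')$ the weight $u^2-2u(x+y_s)$, where $u=s'\lambda^h$. On the left
subtree use the model with shifts $2y_s$. On the right subtree use the
model with shifts $-2s'\lambda^h$. Multiply the weights of both by $1/2$.
All these shifts have absolute value at most $\lambda^{h-1}/4$.

Let $z'\in Z_{h-1}$ be obtained by dropping the last digit of $z$. Then
$|x-z'|\le\lambda^{h-1}/4$. By induction, the least weight with root
state $(s,s')$ is
\[
 u^2-2u(x+y_s)+z'^2-2z'(x+y_s-u)\;=\;(z'+u)^2-2(z'+u)(x+y_s).
\]
Since $|x+y_s-z|\le\lambda^h/2$, the minimum over $s'$ is attained when
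$z'+u=z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classes}]
A graph of pathwidth $w$ has a path decomposition with at most $n$ bags
of size at most $w+1$, and every clique lies in a bag. Take the
assignments to the bags as the states of successive layers. Forbid
inconsistent transitions, and charge each term to one bag that contains
its clique. The result is a chain with at most $k^{w+1}$ states and the
same optimum. By Theorem \ref{upper}, (i) implies (ii). Clearly (ii)
implies (iii).

Robertson and Seymour \cite{RS} proved that the graphs without a given
forest as a minor have bounded pathwidth. So if (i) fails, then the
class contains all trees. Proposition \ref{tree} gives models with
$b^2$ states and at least $(n/2)^{\log_2b}$ explanations, for every $b$
and arbitrarily large $n$. Hence (iii) fails.
\end{proof}

\section{Summary: A Rank -- Inference Dictionary}

The tropical rank of a stretch of data counts the hidden sequences
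across it that can be kept apart by a choice of boundary conditions.
A neck is a place where the data reduce this number. Where the rank is
constant, the surviving sequences run along tracks that can be found
locally, and a Viterbi sequence leaves the tracks in fewer than $2k$
blocks.

Independent decisions along the chain correspond to joins, as in a
Minkowski sum. The choice of a place to leave the tracks corresponds
to a selection, as in a convex hull. Together they account for the
factor $n^d$ in the number of explanations. The number of states only
limits how often the rank can drop and how often a path can stray.
Along a line, its effect is a factor $(\log n)^{\Theta(k)}$.

On a tree, the results of two subtrees can be combined again at every
level, and the number of states enters the exponent. For models on
trees, the exponent in \cite{PS1} therefore depends on the features
being counts. For hidden Markov models, and for all models of bounded
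pathwidth, the exponent $D-1$ is a consequence of the graph alone.

\end{document}
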